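# Implicit Normalization as Memory: Exact High-Dimensional Dynamics of Online PCA with Recurring Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicitly Normalized Online PCA (INO-PCA) uses the norm of its iterate as an inverse learning rate. On a stationary stream, a step-size schedule can imitate this. We show that when the stream switches among several recurring spikes, the norm does something no schedule can: it lets one vector store many spikes and recall the active one. We prove that, on the time scale $p\log p$, the logarithms of the cosine similarities converge to a reflected path in a cube. Its steady state selects the stored spikes by a water-filling rule. For $K$ spikes of strength $\omega$, we obtain the exact worst-case tracking accuracy over slowly switching streams. It does not depend on the dimension and tends to one as $\omega$ grows. Under uniform random switching at any fixed macroscopic rate, all $K$ spikes are retained if and only if $\omega>K\omega_c$, where $\omega_c$ is the single-spike threshold. On these random streams, Oja's algorithm with any bounded schedule has accuracy at most $1/K$. The oracle learning rate that is optimal for one spike has accuracy zero as soon as $K\ge2$.

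**Keywords:** online PCA, non-stationary streams, catastrophic forgetting, Skorokhod problem, water-filling, spiked covariance model.

## 1 Introduction

An online PCA algorithm that keeps a single vector appears able to hold only one direction. When the principal component changes, the vector turns toward the new one and its overlap with the old one decays. In dimension $p$ this loss is expensive, because recovering a direction from an overlap of order $p^{-1/2}$ takes order $p\log p$ samples (Ben Arous et al., 2021; Dey, 2026).

Demir and Doğan (2025) proposed INO-PCA, which omits the projection step of Oja (1982) and divides the gradient by the norm of the iterate. It has the form of the recursion of Weng et al. (2003) with a constant averaging weight. From a warm start on a stationary stream, the norm follows a deterministic curve in high dimensions. Oja's algorithm with a suitable schedule therefore has the same learning curve. The evidence that Demir and Doğan give for non-stationary data is an experiment with one change point and an oracle learning rate. This leads us to ask:

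*When the principal direction keeps changing and earlier directions return, does the norm accomplish anything that a learning-rate schedule cannot?*

It does. The norm is large when the iterate is aligned with the active spike, and this slows the erasure of the dormant spikes. After a switch the norm drops, and the trace of the returning spike is amplified at a high learning rate. Forgetting is thus slow and relearning is fast. We determine the resulting balance exactly.

The closest earlier results concern different regimes. Wang and Lu (2016) and Demir and Doğan (2025) treat one spike over $O(p)$ samples. Dey (2026) finds the exact $p\log p$ recovery time of Oja's algorithm for one spike. Kumar and Sarkar (2023) allow Markov-modulated data, but their target is the top eigenvector of the pooled covariance. Bienstock et al. (2022) bound the tracking error under small per-step drift, which excludes abrupt switches. Memory for recurring targets can be built into an online algorithm by mixing in past iterates (Bousquet and Warmuth, 2002). For PCA, this has been done with $p\times p$ matrices (Warmuth and Kuzmin, 2008).

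The mechanism we identify is an instance of the *storage effect* in ecology (Chesson and Warner, 1981). Our fixed-rate analysis borrows the invasion-rate method from that literature (Schreiber et al., 2011; Benaïm and Lobry, 2016). Limits for logarithms of abundances are also familiar in population genetics (Durrett and Mayberry, 2011).

Our contributions are the following:

- We derive the exact dynamics of INO-PCA on the time scale $p\log p$, for any slowly switching stream and any initial direction (Theorem 1).
- We show that the stored spikes obey a water-filling rule, and we compute the exact worst-case tracking accuracy (Corollaries 1 and 2).
- We locate a sharp capacity threshold that holds at every fixed switching rate (Theorem 2).
- We prove that under random switching, no bounded schedule lets Oja's algorithm beat the best fixed vector, and that the oracle learning rate can lose every spike (Theorems 3 and 4).

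Section 2 gives the setting, Sections 3 and 4 state the results, and Section 5 explains them informally. Complete proofs are in the appendices.

**Notation.** The index $k$ counts samples. We put $N=p\log p$ and use two continuous times, $t=k/p$ and $s=k/N$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Limits are as $p\to\infty$ unless stated otherwise. Constants $c,C>0$ do not depend on $p$.

## 2 Setting and the algorithms

### 2.1 Problem formulation

Fix $K$ and strengths $\omega_1,\dots,\omega_K>0$. Let $u_1,\dots,u_K\in\mathbb R^p$ be unit vectors with $|u_i^\top u_j|=O(p^{-1/2})$ for $i\ne j$, as is typical of independent random directions. The samples are

$$y_k=\sqrt{\omega_{\sigma_k}}\,c_k\,u_{\sigma_k}+a_k,\tag{1}$$

where the $c_k\sim\mathcal N(0,1)$ and $a_k\sim\mathcal N(0,I_p)$ are independent. The *labels* $\sigma_k\in\{1,\dots,K\}$ are hidden and may depend on $p$. They may be random, but are independent of the Gaussian variables and of the initialization. A *switch* is an index with $\sigma_{k+1}\neq\sigma_k$.

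Our main example is the *epoch model* with parameters $(T,\pi)$. The label is constant on consecutive epochs of $\lceil Tp\rceil$ samples, and the epoch labels are i.i.d. with probabilities $\pi_j>0$. We write $\beta_j=\pi_j\omega_j$.

For an iterate $x_k$, the cosine similarities and the average explained signal variance are

$$Q_{j,k}=\frac{u_j^\top x_k}{\|x_k\|},\qquad \mathcal R_n=\frac1n\sum_{k<n}\omega_{\sigma_k}Q_{\sigma_k,k}^2 .$$

In the epoch model, the best fixed vector has $\mathbb E\mathcal R_n\to\max_j\beta_j$. This is the performance of exact PCA on the pooled covariance.

### 2.2 The algorithms

INO-PCA with a fixed parameter $\tau>0$ is

$$x_{k+1}=x_k+\frac\tau p\Big(\frac{y_ky_k^\top x_k}{\lambda_k}-x_k\Big),\qquad\lambda_k=\frac{\|x_k\|}{\sqrt p}.\tag{2}$$

The initial norm $\lambda_0>0$ is fixed. The initial direction is arbitrary and independent of the stream. Oja's algorithm with steps $\nu_k\ge0$ is

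$$x_{k+1}\propto x_k+\frac{\nu_k}{p}\,y_ky_k^\top x_k .\tag{3}$$

The single-spike analysis of Demir and Doğan (2025) provides the constants

$$\lambda_*=\frac{1+\sqrt{1+2\tau}}2,\qquad\omega_c=\lambda_*-1,\qquad q_j=\frac{\omega_j^2+\omega_j-\tau/2}{\omega_j^2+\omega_j+\tau\omega_j/2}.$$

With zero overlap the norm settles at $\lambda_*$. If $\omega_j>\omega_c$, there is also a steady state with $Q_j^2=q_j$ and norm $1+\omega_j$. We assume throughout that $\omega_j>\omega_c$ for all $j$, so each spike is learnable on its own. We set

$$\nu_*=\frac{\tau}{\lambda_*}=2\omega_c,\qquad\kappa_j=1-\frac{\lambda_*}{1+\omega_j}=\frac{\omega_j-\omega_c}{1+\omega_j}.$$

Thus $\kappa_j$ is the relative drop in the effective learning rate $\tau/\lambda$ when spike $j$ has been found.

## 3 Main theoretical results: forgetting and relearning in high dimensions

A dormant spike can have a vanishing overlap that is still far above the noise level $p^{-1/2}$. We therefore track the exponents

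$$X_j^p(s)=\frac{\log\max(|Q_{j,\lfloor Ns\rfloor}|,\,p^{-1/2})}{\log p}\in[-\tfrac12,0].$$

We say that the algorithm is *locked* at step $k$ if $Q_{\sigma_k,k}^2\ge q_{\sigma_k}/2$. The time for which spike $j$ has been active, and the time spent locked on it, are

$$\Pi_j^p(s)=\tfrac1N\#\{k<Ns:\sigma_k=j\},\qquad F_j^p(s)=\tfrac1N\#\{k<Ns:\sigma_k=j,\ \text{locked at }k\}.$$

**Theorem 1.** *Run INO-PCA. Suppose that for each $s$, the number of switches before step $Ns$ is $o(\log p)$ in probability. Then $(\Pi^p,X^p,F^p)$ is tight. Every limit point $(\Pi,X,F)$ is almost surely Lipschitz and satisfies*

$$X_j(s)=X_j(0)+\nu_*\Big[\omega_j\Pi_j(s)-\omega_cs-\sum_i\kappa_iF_i(s)-\omega_j\kappa_jF_j(s)\Big]+L_j(s).\tag{4}$$

*Here $X_j\in[-\frac12,0]$, and $F_j,L_j$ are nondecreasing Lipschitz functions starting at zero. The function $F_j$ is constant on intervals where $X_j<0$, and $L_j$ is constant on intervals where $X_j>-\frac12$.*

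*Given $\Pi$ and $X(0)$, these conditions determine $(X,F,L)$ uniquely. Moreover,*

$$\frac1N\sum_{k<Ns}1\{\sigma_k=j\}\,Q_{j,k}^2-q_jF_j^p(s)\to0\quad\text{in probability}.\tag{5}$$

*The same statements hold if the clock is started at any deterministic step $k_0(p)$.*

*Proof.* See Appendix D. ∎

**Remark 1.** If $\Pi^p$ and $X^p(0)$ have deterministic limits, then $(X^p,F^p)$ converges in probability, locally uniformly. A uniformly random start has $X_j(0)=-\frac12$.

**Remark 2.** For $K=1$ and a random start, (4) gives the recovery time $p\log p/(\nu_*(2\omega-\nu_*))$. This agrees with the result of Dey (2026) for Oja's algorithm with step $\nu_*$.

We next solve (4) when the spikes recur with given frequencies. Let $\theta$ be the unique solution of

$$\theta=\omega_c+\sum_j\Big(\pi_j-\frac\theta{\omega_j}\Big)_+,\qquad\text{and put}\qquad f_j=\frac1{\kappa_j}\Big(\pi_j-\frac\theta{\omega_j}\Big)_+ .\tag{6}$$

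**Corollary 1 (water-filling).** *Let $\Pi(s)=\pi s$. After a finite time, bounded independently of $X(0)$, the solution of (4) satisfies*

$$\dot F_j=f_j,\qquad X_j=0\ \text{ if }\beta_j>\theta,\qquad X_j=-\tfrac12\ \text{ if }\beta_j<\theta .$$

*In the epoch model with $T=T_p\to\infty$, $T_p=o(\log p)$ and $n/N\to\infty$, the fraction of the first $n$ steps spent locked on spike $j$ tends to $f_j$ in probability, and*

$$\mathcal R_n\to\sum_j\omega_jq_jf_j\quad\text{in probability}.$$

A spike above the level $\theta$ is thus stored with overlap $p^{-o(1)}$, even while it is dormant. A spike below that level is erased. Equation (6) is the optimality condition of the water-filling problem

$$\max_{w\ge0}\ \sum_j\pi_j\log(1+\omega_jw_j)+\omega_c\log\Big(1-\sum_jw_j\Big),$$

whose solution is $w_j=\kappa_jf_j/\theta$. Pooled PCA instead maximizes the linear function $\sum_j\beta_jw_j$ over the simplex, and generically keeps one spike.

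**Corollary 2 (exact worst case).** *Let all strengths equal $\omega$, write $q$ for the common value of $q_j$, and let $n/N\to\infty$. For every label sequence whose expected number of switches before step $n$ is $o(n/p)$, INO-PCA satisfies*

$$\liminf\ \mathbb E\,\frac1n\sum_{k<n}Q_{\sigma_k,k}^2\ \ge\ q\,\frac{(1+\omega)(\omega-K\omega_c)_+}{(K+\omega)(\omega-\omega_c)}.\tag{7}$$

*Equality holds for the epoch model of Corollary 1 with uniform $\pi$.*

Both corollaries are proved in Appendix E. The bound (7) covers streams in which no spike is ever active long enough for the algorithm to learn it from scratch.

## 4 Phase transition and comparison of algorithms

This section concerns the epoch model with any fixed $T>0$. The horizon $n=n(p)$ may grow arbitrarily fast. The proofs are in Appendices F and G.

### 4.1 Steady-state analysis and phase transition

We say that spike $j$ is *retained* if its overlap is of order one at almost all times:

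$$\lim_{\delta\downarrow0}\ \limsup_{p\to\infty}\ \frac1n\sum_{k<n}\mathbb P(|Q_{j,k}|\le\delta)=0 .$$

**Theorem 2.** *Run INO-PCA with $n/N\to\infty$.*

1. *If $\max_i\beta_i>\omega_c$, then every spike $j$ with $\beta_j=\max_i\beta_i$ is retained.*
2. *If $\max_i\beta_i\le\omega_c$, then $\frac1n\sum_{k<n}\mathbb EQ_{j,k}^2\to0$ for every $j$.*

*In particular, $K$ equally likely spikes of strength $\omega$ are all retained if $\omega>K\omega_c$, and all lost otherwise.*

The ratio $\omega/\omega_c$ is therefore a storage capacity, and it does not depend on $T$.

### 4.2 INO-PCA vs. Oja's algorithm

**Theorem 3.** *Run (3) with steps $\nu_k\in[0,\bar\nu]$, where $\bar\nu$ is fixed. The steps may depend on $p$ and on all model parameters, but not on the realized labels or samples. If $n/p\to\infty$, then from any initialization*

$$\limsup\ \mathbb E\mathcal R_n\le\max_j\beta_j .$$

*If the steps are also bounded away from zero, then $\frac1n\sum_{k<n}\mathbb E[Q_{i,k}^2Q_{j,k}^2]\to0$ for all $i\ne j$.*

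For INO-PCA, Corollary 1 and a diagonal argument give

$$\lim_{T\to\infty}\limsup_{p\to\infty}\Big|\mathbb E\mathcal R_n-\sum_j\omega_jq_jf_j\Big|=0 .$$

The two algorithms can therefore be compared on the same stream, with $T$ large and fixed. For $K\ge2$ equally likely spikes of equal strength, Oja's mean squared cosine is at most $1/K$. The right side of (7) tends to $(1+\omega)/(K+\omega)>1/K$ as $\tau\to0$. It tends to $1$ as $\omega\to\infty$.

### 4.3 INO-PCA vs. the oracle learning rate

Demir and Doğan (2025) maximize the instantaneous growth of the active overlap and obtain the effective learning rate

$$\nu_k=\frac{\omega_{\sigma_k}(1-Q_{\sigma_k,k}^2)}{1+\omega_{\sigma_k}Q_{\sigma_k,k}^2}.\tag{8}$$

This oracle is the best method in their change-point experiment. Recurrence can defeat it completely.

**Theorem 4.** *Run (3) with the steps (8), and let $n/p\to\infty$. If $\pi_j\omega_j^2\le\sum_{i\ne j}\pi_i\omega_i^2$ for every $j$, then $\mathbb E\mathcal R_n\to0$ from any initialization.*

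**Example.** Take $\tau=1/2$ and four equally likely spikes of strength $10$. Letting $p\to\infty$ and then $T\to\infty$ gives the following values.

| Method | Mean squared cosine with the active spike |
|---|---|
| INO-PCA | $\approx0.718$ |
| Best fixed vector | $0.25$ |
| Oja, any bounded schedule | $\le0.25$ |
| Oracle rate (8) | $0$ |

With this $\tau$ and this strength, INO-PCA retains up to 48 spikes.

## 5 Informal derivation of the main theoretical results

Put $m_j=\lambda Q_j$, $Z=(m,\lambda)$, $\ell_j(i)=1+\omega_j1\{i=j\}$ and $R=1+\omega_\sigma Q_\sigma^2$. Over $O(p)$ steps, INO-PCA follows

$$\dot m_j=\rho_j(Z,\sigma)\,m_j,\qquad\rho_j(Z,i)=\tau\Big(\frac{\ell_j(i)}\lambda-1\Big),\qquad\dot\lambda=\tau\Big(R-\lambda+\frac{\tau R}{2\lambda}\Big).\tag{9}$$

Between rare switches, the state is almost always near an equilibrium. The norm is then either $\lambda_*$ or, when the algorithm is locked, $1+\omega_\sigma$. Writing $I$ for the lock indicator, we get $1/\lambda\approx(1-\kappa_\sigma I)/\lambda_*$, and hence

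$$\rho_j\approx\nu_*\big[\omega_j1\{\sigma=j\}-\omega_c-\kappa_\sigma I-\omega_j\kappa_j1\{\sigma=j\}I\big].\tag{10}$$

Integrating gives the bracket in (4). Sampling noise keeps a typical overlap from falling below $p^{-1/2}$, and this produces $L_j$.

The last term of (10) is responsible for memory. A spike that has been found lowers the learning rate during its own epochs, so it limits its own growth more than that of its competitors. A schedule cannot correlate the learning rate with the label in this way. Under a schedule, $\log|Q_i/Q_j|$ has independent increments and no restoring force.

## 6 Conclusion

On recurring data, the norm of INO-PCA protects dormant spikes. One vector can then explain more variance than exact pooled PCA, while the greedy learning rate can destroy the benefit altogether. Our results are asymptotic for fixed $K$ and nearly orthogonal spikes, and we report no simulations. Since the time scales are separated only by $\log p$, convergence may be slow. We do not claim that INO-PCA is optimal among feedback rules.

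## Appendix A. Boundedness of $\lambda_k$ and the finite-time limit

In Appendices A–C we condition on the labels, and all estimates are uniform in them. Let $\mathbb E_k$ denote expectation given the past, and assume $p>\tau$.

Put $\eta_k=y_k^\top x_k/\|x_k\|$ and $\zeta_{j,k}=\eta_ku_j^\top y_k-\mathbb E_k[\eta_ku_j^\top y_k]$. From (2),

$$m_{j,k+1}=\Big(1+\frac{\rho_j(Z_k,\sigma_k)}p\Big)m_{j,k}+\frac{d_{j,k}}{p^{3/2}}+\frac\tau p\,\zeta_{j,k},\tag{11}$$

where $d_{j,k}=\tau\omega_{\sigma_k}Q_{\sigma_k,k}\sqrt p\,u_j^\top u_{\sigma_k}1\{\sigma_k\ne j\}$ is bounded. Gaussian moment formulas give

$$\mathbb E_k\zeta_{j,k}^2=R_k\ell_j(\sigma_k)+\ell_j(\sigma_k)^2Q_{j,k}^2+O(p^{-1/2}),\qquad\mathbb E_k\zeta_{j,k}^4\le C.\tag{12}$$

With $\Lambda=\lambda^2$ and $\epsilon=\tau/p$,

$$\Lambda_{k+1}=(1-\epsilon)^2\Lambda_k+2\epsilon(1-\epsilon)\lambda_k\eta_k^2+\epsilon^2\eta_k^2\|y_k\|^2>0 .$$

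Since $\mathbb E_k\eta_k^2=R_k$ and $\mathbb E_k[\eta_k^2\|y_k\|^2]=pR_k+O(1)$, the increment $\Delta\Lambda_k$ satisfies

$$\mathbb E_k\Delta\Lambda_k=\frac{2\tau(\lambda_kR_k-\Lambda_k)+\tau^2R_k}{p}+O\Big(\frac{1+\Lambda_k}{p^2}\Big),\qquad\mathbb E_k(\Delta\Lambda_k)^2\le\frac{C(1+\Lambda_k^2)}{p^2}.\tag{13}$$

Let $\underline\lambda=\min(\lambda_0,1)$. The first numerator in (13) is at least $\tau^2$ when $\lambda\le\underline\lambda$. Choose $\overline\lambda\ge\lambda_0$ so large that it is at most $-\tau\Lambda$ when $\lambda\ge\overline\lambda$. Define

$$\mathcal K=\{(m,\lambda):\max_j|m_j|\le\lambda,\ \ \underline\lambda/2\le\lambda\le2\overline\lambda\},$$

and define $\mathcal K'$ in the same way with $\underline\lambda/4$ and $4\overline\lambda$.

**Lemma 1.** *For all $k_0$ and $l$, the probability that $Z_k\notin\mathcal K$ for some $k\in[k_0,k_0+l]$ is at most $C(1/p+l/p^2)$.*

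*Proof.* Let $\psi_k=\operatorname{dist}(\Lambda_k,[\underline\lambda^2,\overline\lambda^2])^2$. The squared distance has a 2-Lipschitz derivative, and $1+\Lambda_k^2\le C(1+\psi_k)$. So for large $p$, (13) gives

$$\mathbb E_k\psi_{k+1}\le(1-c/p)\psi_k+C/p^2 .$$

As $\psi_0=0$, we get $\mathbb E\psi_k\le C/p$ for all $k$. Now apply the maximal inequality to the nonnegative supermartingale $\psi_k+C(k_0+l-k)/p^2$. ∎

**Lemma 2.** *Fix $W,\delta>0$. Given $Z_{k_0}\in\mathcal K$, let $\bar Z$ solve (9) from that point with labels $\sigma_{k_0+\lfloor pt\rfloor}$. Then $\bar Z$ stays in $\mathcal K$. With conditional probability at least $1-C(W,\delta)/p$,*

$$\max_{k\le pW}\|Z_{k_0+k}-\bar Z(k/p)\|\le\delta .$$

*Proof.* The flow points inward at both bounds on $\lambda$. Also,

$$\tfrac{d}{dt}(\lambda^2-m_j^2)\ge2\tau(1/\lambda-1)(\lambda^2-m_j^2)+\tau^2 .$$

Hence $\mathcal K$ is forward invariant.

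Use the coordinates $(m,\Lambda)$ and stop the chain when it leaves $\mathcal K'$, on which the vector field is Lipschitz. By (11)–(13), the chain is an Euler scheme for (9) with two perturbations: a total drift error $O(p^{-1/2})$, and a martingale with second moment at most $CW/p$. Doob's and Grönwall's inequalities give the bound for the stopped chain. For small $\delta$, that bound rules out stopping. ∎

From now on we replace $\lambda$ by $\max(\lambda,\underline\lambda/4)$ in $\rho_j$. This makes $\rho_j$ bounded and does not change it on $\mathcal K'$.

## Appendix B. The flow between switches

Let $\Psi_i^t$ be the flow (9) with constant label $i$. Let $\mathcal E_i$ consist of the point $(0,\lambda_*)$ and the two points with $\lambda=1+\omega_i$, $Q_i=\pm\sqrt{q_i}$ and all other overlaps zero.

**Lemma 3.** *As $W\to\infty$, $\ \sup_{z\in\mathcal K}\frac1W\int_0^W\operatorname{dist}(\Psi_i^tz,\mathcal E_i)\,dt\to0$.*

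*Proof.* Write $m=m_i$, $\omega=\omega_i$ and $\ell=1+\omega$. Then $\dot\lambda=\tau h(\lambda)(\omega m^2-\phi(\lambda))$, where

$$h(\lambda)=\frac{\lambda+\tau/2}{\lambda^3},\qquad\phi(\lambda)=\frac{\lambda^2(\lambda^2-\lambda-\tau/2)}{\lambda+\tau/2}.$$

The function $\phi$ is negative below $\lambda_*$, and is positive and increasing above it. If $m=0$, then $\lambda\to\lambda_*$. If $m\ne0$, set

$$V=\frac{\omega m^2}2-\phi(\ell)\log|m|+\int_\ell^\lambda\frac{1-\ell/r}{h(r)}\,dr .$$

Because $\ell>\lambda_*$,

$$\dot V=-\tau(1-\ell/\lambda)\big(\phi(\lambda)-\phi(\ell)\big)\le0,$$

with equality only at $\lambda=\ell$. Also $V\to\infty$ as $m\to0$. LaSalle's principle gives $\lambda\to\ell$ and $\omega m^2\to\phi(\ell)=\omega\ell^2q_i$.

In both cases $\lim\lambda>1$, so $m_j\to0$ for $j\ne i$. Every trajectory thus converges to $\mathcal E_i$. By dominated convergence, every invariant probability measure of $\Psi_i$ is supported on $\mathcal E_i$. If the lemma failed, a weak limit of occupation measures would be an invariant measure without this property. ∎

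## Appendix C. Growth at the noise level

Lemma 2 says nothing about overlaps of order $p^{-1/2}$. We need to know that noise cannot hold back a spike whose growth rate is positive.

Fix $j$ and an integer $W\ge2$. Let $\chi_k=\log\max(|Q_{j,k}|,p^{-1/2})$, and define

$$D=\chi_{k_0+pW}-\chi_{k_0}-\frac1p\sum_{k=k_0}^{k_0+pW-1}\rho_j(Z_k,\sigma_k).$$

**Lemma 4.** *With $C$ independent of $W$,*

$$\limsup_{p\to\infty}\ \sup_{k_0}\ \mathbb E\Big[D_-+|D|\,1\{|Q_{j,k_0}|\ge p^{-1/2}\log p\}\Big]\le C\sqrt W .$$

*Proof.* Shift indices so that the window starts at $0$, and drop $j$. Always $|D|\le\log p+CW$, so events of probability $O(1/p)$ are negligible. By Lemmas 1 and 2, we may condition on a starting state in $\mathcal K$ and ignore exits from $\mathcal K'$.

Let $\rho_k=\rho_j(Z_k,\sigma_k)$, $U_0=\sqrt p\,m_0$, and

$$U_{k+1}=(1+\rho_k/p)U_k+d_k/p+\tau\zeta_k/\sqrt p .$$

Put $g(U)=\frac12\log(1+U^2)$. Before exit, $U_k=\sqrt p\,m_k$ and $|\chi_k+\frac12\log p-g(U_k)|\le C$. It therefore suffices to treat

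$$\tilde D=g(U_{pW})-g(U_0)-\frac1p\sum_{k<pW}\rho_k .$$

*Second moment.* We have $|g'|,|Ug'|,|g''|\le1$. Taylor's formula gives

$$g(U_{k+1})-g(U_k)=\gamma_k\zeta_k/\sqrt p+O\big((1+\zeta_k^2)/p\big),\tag{14}$$

with $\gamma_k$ predictable and $|\gamma_k|\le\tau$. By (12), $\mathbb E\tilde D^2\le CW^2$.

*Gaussian approximation.* Let $\Phi_k=\prod_{l<k}(1+\rho_l/p)$, so that $\log\Phi_{pW}=\frac1p\sum_k\rho_k+O(W/p)$. As in the single-spike analysis of Dey (2026), we unroll the recursion:

$$U_{pW}=\Phi_{pW}(U_0+B+M),\qquad B=\frac1p\sum_k\frac{d_k}{\Phi_{k+1}},\qquad M=\frac\tau{\sqrt p}\sum_k\frac{\zeta_k}{\Phi_{k+1}}.$$

The weight $\Phi_{k+1}$ is known before $y_k$ is drawn, so $M$ is a martingale sum.

By Lemma 2 and (12), $B=\bar B+o_P(1)$ and the predictable variance of $M$ is $v^2+o_P(1)$. Here $\bar B$ and $v$ are deterministic, obtained by evaluating the coefficients along $\bar Z$. With $\bar\Phi(t)=\exp\int_0^t\rho_j(\bar Z,\sigma)$,

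$$|\bar B|\le C\int_0^W\bar\Phi^{-1}dt,\qquad v^2\ge\tau^2\int_0^W\bar\Phi^{-2}dt .$$

Thus $v\ge c$ and, by Cauchy–Schwarz, $|\bar B|\le C\sqrt W\,v$.

The fourth moments in (12) give Lindeberg's condition. By the martingale central limit theorem, the Kolmogorov distance between the law of $B+M$ and $\mathcal N(\bar B,v^2)$ tends to zero. This holds along every sequence of starting states and labels, and hence uniformly.

*Anti-concentration.* Put $r=\max(|U_0|,1)$ and $\delta=W^{-2}$. For $G\sim\mathcal N(0,v^2)$, consider the event $|U_0+\bar B+G|\le\delta r$.

- If $r\le\max(1,4|\bar B|)$, its probability is at most $2\delta r/v\le C\delta\sqrt W$.
- Otherwise the event forces $|G|\ge r/2$, where the density of $G$ is at most $C/r$. Its probability is then at most $C\delta$.

So $|U_0+B+M|>\delta r$ outside an event of probability $CW^{-3/2}+o(1)$. Whenever this inequality holds, $\tilde D\ge-2\log W-1$ for large $p$. By Cauchy–Schwarz,

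$$\mathbb E\tilde D_-\le2\log W+1+CW^{1/4}+o(1).$$

Finally, suppose $|Q_0|\ge p^{-1/2}\log p$. Then $|U_0|\to\infty$, while $B+M=O_P(1)$ and $|\log\Phi_{pW}|\le CW$. Hence $\tilde D\to0$ in probability, and also in $L^1$ by the second moment bound. ∎

## Appendix D. Formal proof of Theorem 1

Fix a horizon $S$. By Lemma 1, the state stays in $\mathcal K$ for $SN$ steps with probability tending to one. All the estimates below are uniform in the starting index.

**Tightness.** The processes $\Pi^p$ and $F^p$ are 1-Lipschitz up to $O(1/N)$. For $X^p$, sum (14). The martingale term is uniformly $O_P(\sqrt{\log p})$, and $\frac1p\sum_k(\zeta_k^2-\mathbb E_k\zeta_k^2)$ is uniformly $o_P(1)$. Hence

$$|X_j^p(s')-X_j^p(s)|\le C|s'-s|+o_P(1)$$

uniformly on $[0,S]$. This gives tightness and Lipschitz limits.

**Averaging.** Cut time into windows of $pW$ steps. For fixed $W$, the fraction of windows containing a switch vanishes in probability. Apply Lemmas 2 and 3 to the other windows, and let $p\to\infty$ and then $W\to\infty$. This yields

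$$\frac1N\sum_{k<SN}\operatorname{dist}(Z_k,\mathcal E_{\sigma_k})\to0\quad\text{in probability}.$$

The lock indicator $I_k$ is constant near each point of $\mathcal E_{\sigma_k}$. So on $\mathcal K$,

$$\Big|\frac1{\lambda_k}-\frac{1-\kappa_{\sigma_k}I_k}{\lambda_*}\Big|+\big|Q_{\sigma_k,k}^2-q_{\sigma_k}I_k\big|\le C\operatorname{dist}(Z_k,\mathcal E_{\sigma_k}).$$

This proves (5). It also shows that, uniformly in $s\le S$,

$$\frac1N\sum_{k<Ns}\rho_j(Z_k,\sigma_k)=\nu_*\Big[\omega_j\Pi_j^p(s)-\omega_cs-\sum_i\kappa_iF_i^p(s)-\omega_j\kappa_jF_j^p(s)\Big]+o_P(1).$$

**Boundary conditions.** Define

$$L_j^p(s)=X_j^p(s)-X_j^p(0)-\frac1N\sum_{k<Ns}\rho_j(Z_k,\sigma_k).$$

Along a convergent subsequence, $L_j^p$ tends to a Lipschitz function $L_j$ for which (4) holds.

Fix rationals $s<s'$. Up to $o_P(1)$, the increment $L_j^p(s')-L_j^p(s)$ is $1/\log p$ times a sum of at most $S\log p/W$ variables $D$. By Lemma 4, the scaled sum of their negative parts has mean at most $CS/\sqrt W+o(1)$. Since $W$ is arbitrary, $L_j$ is nondecreasing.

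For any $c>0$, on the event $\inf_{[s,s']}X_j^p>-\frac12+c$, Lemma 4 gives the same bound for the absolute values. So $L_j$ is constant on intervals where $X_j>-\frac12$.

If $X_j^p\le-c$ on an interval, then $|Q_j|\le p^{-c}$ there, and for large $p$ no step is locked on $j$. So $F_j$ is constant on intervals where $X_j<0$.

**Uniqueness.** Put $G_j=\kappa_jF_j$ and $\Gamma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\omega_j)$, which is positive definite. Suppose two solutions, one of them primed, agree up to time $s_1$. Let $A=\{j:X_j(s_1)=0\}$.

For a short time after $s_1$, both solutions have $G_j$ constant for $j\notin A$ and $L_j$ constant for $j\in A$. With $w=(G-G')_A$, equation (4) gives $(X-X')_A=-\nu_*\Gamma_{AA}w$. Since $X_j\dot G_j=X_j'\dot G_j'=0$ almost everywhere,

$$\frac{\nu_*}2\frac d{ds}\,w^\top\Gamma_{AA}w=-(X-X')_A^\top(\dot G-\dot G')_A=X_A^\top\dot G_A'+X_A'^\top\dot G_A\le0 .$$

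Thus $G=G'$ on this interval, and $X_j-X_j'=L_j-L_j'$ for every $j$. The condition at the lower boundary then gives

$$\tfrac12\tfrac d{ds}(X_j-X_j')^2=(X_j-X_j')(\dot L_j-\dot L_j')\le0 .$$

The solutions therefore agree beyond $s_1$, and hence everywhere. ∎

## Appendix E. Proof of Corollaries 1 and 2

**Corollary 1.** Put $g_j=\kappa_j\dot F_j\ge0$ and $\vartheta(s)=\omega_c+\sum_jg_j(s)$. Almost everywhere,

$$\dot X_j=\nu_*(\beta_j-\vartheta-\omega_jg_j)+\dot L_j .$$

On $\{X_j<0\}$ we have $g_j=0$. Almost everywhere on $\{X_j=0\}$ we have $\dot X_j=\dot L_j=0$, so $g_j=\pi_j-\vartheta/\omega_j$. Therefore

$$\vartheta\le\omega_c+\sum_j(\pi_j-\vartheta/\omega_j)_+ .$$

The right side is nonincreasing in $\vartheta$, so $\vartheta\le\theta$.

If $\beta_j>\theta$, it follows that $\dot X_j\ge\nu_*(\beta_j-\theta)$ while $X_j<0$. All such coordinates are thus zero after a time $s_0$ independent of $X(0)$. After $s_0$,

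$$\vartheta\ge\omega_c+\sum_{j:\beta_j>\theta}(\pi_j-\theta/\omega_j)=\theta .$$

Hence $\vartheta=\theta$ and $g_j=\kappa_jf_j$ for all $j$. A coordinate with $\beta_j<\theta$ then falls at speed $\nu_*(\theta-\beta_j)$ until it reaches $-\frac12$, where it stays.

For the epoch model, cut $[0,n)$ into blocks of $\lfloor SN\rfloor$ steps. Take any choice of one block for each $p$. Theorem 1 applies to it, and $\Pi^p(s)\to\pi s$ by the law of large numbers. So, uniformly over blocks,

$$\mathbb E\,|F_j^p(S)/S-f_j|\le s_0/S+o(1).$$

Average over the blocks, let $S\to\infty$, and use (5). ∎

**Corollary 2.** Write $\kappa$ for the common value of $\kappa_j$, and sum (4) over $j$. Using $\sum_j\Pi_j(S)=S$, $L_j\ge0$ and $X_j(S)-X_j(0)\le\frac12$, we get

$$(K+\omega)\,\kappa\sum_jF_j(S)\ge(\omega-K\omega_c)S-\frac K{2\nu_*}.$$

Use the same blocks as above. By Markov's inequality, there is a sequence $\varepsilon_p\to0$ such that all but a vanishing fraction of the blocks have at most $\varepsilon_p\log p$ expected switches. Apply Theorem 1 and (5) to these blocks, average, and let $S\to\infty$. This proves (7).

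For uniform $\pi$, equation (6) gives $\kappa\sum_jf_j=(\omega-K\omega_c)_+/(K+\omega)$, which is the equality case. ∎

## Appendix F. Proof of Theorem 2

**Invariant measures.** Average the laws of $Z$ at the starts of the epochs in $[0,n)$. By Lemma 1, these averages are tight and their limit points $\mu$ are supported on $\mathcal K$.

Each epoch's label is independent of the state at its start. By Lemma 2, $\mu$ is therefore invariant for the Feller chain that maps $z$ to $\Psi_i^Tz$ with probability $\pi_i$. Along the same subsequence, for every bounded continuous $h$,

$$\mathbb E\,\frac1n\sum_{k<n}h(Z_k,\sigma_k)\to\mu[h]:=\int\sum_i\frac{\pi_i}T\int_0^Th(\Psi_i^tz,i)\,dt\,\mu(dz).\tag{15}$$

The flows preserve the support $A=\{j:m_j\neq0\}$. So $\mu$ is a mixture of invariant probability measures $\mu_A$, one for each support of positive mass. We claim that

$$\mu_A[\rho_j]=0\qquad\text{for }j\in A.\tag{16}$$

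Under $\mu_A$, the values of $\log|m_j|$ before and after one epoch have the same law. Their difference is bounded and has mean $T\mu_A[\rho_j]$. Truncate both values at $\pm l$ and let $l\to\infty$. Dominated convergence proves (16).

Put $H_i(z)=\frac1T\int_0^Tdt/\lambda(\Psi_i^tz)$. For every $j$,

$$\mu_A[\rho_j]=\tau\int\Big(\sum_i\pi_iH_i+\beta_jH_j-1\Big)d\mu_A.\tag{17}$$

**Part 1.** Let $\beta_j$ be maximal. We show that $\mu_A[\rho_j]>0$ whenever $j\notin A$.

If $A$ is empty, then $\mu_A$ is the point mass at $(0,\lambda_*)$, and $\mu_A[\rho_j]=\nu_*(\beta_j-\omega_c)>0$.

Otherwise choose $i\in A$. From a point with support $A$, the flow has $R=1$ under label $j$ and $R>1$ under label $i$. By scalar comparison in (9), the norm is strictly larger under label $i$ at all positive times. Hence $H_j>H_i$. By (16) and (17),

$$\mu_A[\rho_j]=\mu_A[\rho_j]-\mu_A[\rho_i]=\tau\int(\beta_jH_j-\beta_iH_i)\,d\mu_A>0 .$$

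On the other hand, sum Lemma 4 over consecutive windows. The $\chi$ terms telescope, which gives

$$\mathbb E\,\frac1n\sum_{k<n}\rho_j(Z_k,\sigma_k)\le\frac{p\log p}{2n}+\frac C{\sqrt W}+o(1).$$

Since $n/N\to\infty$ and $W$ is arbitrary, $\mu[\rho_j]\le0$. Together with (16), this forces $\mu(m_j=0)=0$ for every limit point.

Suppose spike $j$ were not retained. Then along a subsequence, for some $\delta_p\to0$, the expected fraction of steps with $|Q_j|\le\delta_p$ would be at least $c>0$. Apply (15) to continuous cutoffs shrinking to $\{m_j=0\}$. This gives a limit point with $\mu(m_j=0)\ge c$, a contradiction.

**Part 2.** Comparison with the flow for $R=1$, over arbitrarily many epochs, shows that $\lambda\ge\lambda_*$ almost surely under $\mu$. Thus $H_i\le1/\lambda_*$ for all $i$, with strict inequality when $i\in A$. For $j\in A$, (17) would give

$$\mu_A[\rho_j]<\nu_*(\beta_j-\omega_c)\le0,$$

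contradicting (16). Only the empty support has positive mass, and (15) completes the proof. ∎

## Appendix G. Proof of Theorems 3 and 4

**The finite-time limit of (3).** One step gives

$$Q_{j,k+1}=\frac{Q_{j,k}+\nu_k\eta_k\,u_j^\top y_k/p}{\sqrt{1+\Delta}},\qquad\Delta=\frac{2\nu_k\eta_k^2}p+\frac{\nu_k^2\eta_k^2\|y_k\|^2}{p^2}\ge0 .$$

Use $|(1+\Delta)^{-1/2}-1+\Delta/2|\le\Delta^2$. The increment then has second moment $O(p^{-2})$. Up to $O(p^{-3/2})$, its conditional mean is $1/p$ times the right side of

$$\dot Q_j=\nu\Big(\omega_j1\{\sigma=j\}-\omega_\sigma Q_\sigma^2-\frac\nu2R\Big)Q_j.\tag{18}$$

This flow preserves $[-1,1]^K$. The proof of Lemma 2 applies, uniformly over bounded step sequences, and also for the Lipschitz feedback (8).

Near-orthogonality gives $\|Q_k\|^2\le1+O(p^{-1/2})$. Along (18), $\|Q\|$ is nonincreasing whenever it is at least one.

**Proof of Theorem 3.** Fix a block of $J\ge2$ epochs. Condition on the steps and on the state at the start of the block. It suffices to bound the solution of (18), uniformly in this state and in the steps.

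The case $Q=0$ is trivial. Otherwise put $r_j=Q_j^2/\|Q\|^2$, so that $Q_j^2\le(1+o(1))r_j$. Let $\alpha_e\le C$ be the integral of $\nu$ over epoch $e$, and let $r_{j,e}$ be the value of $r_j$ at its start.

During an epoch with label $i$, the odds $r_i/(1-r_i)$ are multiplied by $\exp(2\omega_i\int\nu)$. So throughout that epoch,

$$r_i\le r_{i,e}+C\alpha_e\,r_{i,e}(1-r_{i,e}).$$

The label is independent of the past. Hence the expected average of $\omega_\sigma r_\sigma$ over epoch $e$ is at most

$$\max_j\beta_j+C\alpha_e\sum_{i\ne j}\mathbb E[r_{i,e}r_{j,e}].\tag{19}$$

Fix $i\neq j$ with $r_ir_j>0$, since the other pairs contribute nothing. Put $z_e=\log(r_{i,e}/r_{j,e})$, so that $r_{i,e}r_{j,e}\le\exp(-|z_e|)$. The increments

$$z_{e+1}-z_e=2\alpha_e\big(\omega_i1\{\text{label}=i\}-\omega_j1\{\text{label}=j\}\big)$$

are independent, bounded by $C\alpha_e$, and have variance at least $c\alpha_e^2$.

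Let $B_e=\sum_{e'<e}\alpha_{e'}^2$. By the Berry–Esseen theorem, $z_e$ lies in any given unit interval with probability at most $C/\sqrt{1+B_e}$. Therefore

$$\mathbb E[r_{i,e}r_{j,e}]\le C/\sqrt{1+B_e}.\tag{20}$$

By Cauchy–Schwarz and $\alpha_e\le C$,

$$\frac1J\sum_{e<J}\frac{\alpha_e}{\sqrt{1+B_e}}\le\Big(\frac1J\sum_{e<J}\frac{\alpha_e^2}{1+B_e}\Big)^{1/2}\le C\sqrt{\frac{\log J}J}.$$

Insert this in (19) and average over blocks. Letting $p\to\infty$ and then $J\to\infty$ proves the first claim.

If the steps are bounded below, then $B_e\ge ce$. The product $r_ir_j$ changes by a bounded factor within an epoch, so (20) proves the second claim. ∎

**Proof of Theorem 4.** With the steps (8), equation (18) becomes $\dot Q_j=\tilde\rho_jQ_j$, where

$$\tilde\rho_j=\nu\,\omega_\sigma\Big(1\{\sigma=j\}-\frac{1+Q_\sigma^2}2\Big).$$

The construction in Appendix F gives invariant limit measures on the unit ball, and (15) and (16) hold with $\tilde\rho_j$ in place of $\rho_j$. Let $A$ be a support of positive mass.

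Suppose $A$ contains distinct $i$ and $j$. Under every label,

$$\tilde\rho_i+\tilde\rho_j\le-\nu\,\omega_\sigma Q_\sigma^2\le0 .$$

Under label $i$ the sum is strictly negative, because $0<Q_i^2<1$. This contradicts (16).

Suppose $A=\{j\}$. Under a label $i\ne j$ we have $\nu=\omega_i$ and $\tilde\rho_j=-\omega_i^2/2$. Under label $j$ we have $\tilde\rho_j<\omega_j^2/2$. Hence

$$\mu_A[\tilde\rho_j]<\tfrac12\Big(\pi_j\omega_j^2-\sum_{i\ne j}\pi_i\omega_i^2\Big)\le0,$$

which again contradicts (16). Every limit measure is thus the point mass at $Q=0$, and (15) gives $\mathbb E\mathcal R_n\to0$. ∎

## References

- G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.
- M. Benaïm and C. Lobry. Lotka–Volterra with randomly fluctuating environments or "how switching between beneficial environments can make survival harder". *Ann. Appl. Probab.* 26, 2016.
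- D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun. Robust streaming PCA. *NeurIPS*, 2022.
- O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR* 3, 2002.
- P. L. Chesson and R. R. Warner. Environmental variability promotes coexistence in lottery competitive systems. *American Naturalist* 117, 1981.
- S. Demir and Z. Doğan. Implicitly normalized online PCA: a regularized algorithm with exact high-dimensional dynamics. arXiv:2512.01231, 2025.
- A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
- R. Durrett and J. Mayberry. Traveling waves of selective sweeps. *Ann. Appl. Probab.* 21, 2011.
- S. Kumar and P. Sarkar. Streaming PCA for Markovian data. arXiv:2305.02456, 2023.
- E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.
- S. J. Schreiber, M. Benaïm and K. A. S. Atchadé. Persistence in fluctuating environments. *J. Math. Biol.* 62, 2011.
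- C. Wang and Y. M. Lu. Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions. arXiv:1609.02191, 2016.
- M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9, 2008.
- J. Weng, Y. Zhang and W.-S. Hwang. Candid covariance-free incremental principal component analysis. *IEEE TPAMI* 25, 2003.
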